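\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\KDe}{\mathbf{KDe}}
\newcommand{\IEP}{\mathit{IEP}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\Req}{\mathrm{Req}}
\newcommand{\Test}{\mathtt{Test}}
\newcommand{\at}[1]{\mathsf{#1}}

\begin{document}
\title{EXPSPACE- and 2EXPTIME-completeness of interpolant existence in bimodal weak-density logics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Balbiani and Gasquet used windows to show that the bimodal logic of weak density, axiomatized by $\Box_a\Box_bp\to\Box_ap$, is PSPACE-complete whichever of its modalities are made transitive. We ask which implications have a Craig interpolant in these four logics. Deciding this is EXPSPACE-complete if $\Box_b$ is transitive and 2EXPTIME-complete if it is not; transitivity of $\Box_a$ makes no difference. In all four logics, an interpolant that exists can be computed, with shared subformulas, in doubly exponential time. If $\Box_b$ is not transitive, doubly exponentially many distinct subformulas can be necessary. Interpolant existence is also 2EXPTIME-complete for the unimodal logic of density.
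\end{abstract}

\section*{Introduction}

\paragraph{Weak density}
In a weakly dense frame, every $a$-successor of a point is the end of an infinite backward $b$-path of $a$-successors of that point. The \emph{windows} of Balbiani and Gasquet inspect such a path in polynomial space \cite{BG1,BG2}; see \cite{G1,G2} for later developments. Two kinds of windows appear in \cite{BG2}. In general, a window slides along the path for exponentially many steps. When $R_b$ is transitive, two sets of formulas suffice. The complexity of satisfiability does not register this difference, since all the logics concerned are PSPACE-complete. We show that the complexity of interpolation does.

\paragraph{Interpolant existence}
For a logic without the Craig interpolation property, one may ask whether a \emph{given} implication has an interpolant. This problem is surveyed in \cite{KWZ}. It is coNP-complete for the finitely axiomatizable extensions of $\mathbf{K4.3}$ \cite{KWZlin}. With nominals, it is coNEXPTIME-complete, and 2EXPTIME-complete in the presence of ontologies \cite{AJMOW}. For weak $\mathbf{K4}$, it is shown in \cite{KWZwk} to be coNEXPTIME-hard and in coN3EXPTIME. Among the PSPACE logics tabulated in \cite{KWZ}, the highest lower bound is coNEXPTIME. Elementary constructions of interpolants for some logics without the interpolation property are given in \cite{JKW1,JKW2}. We know of no such results for logics of density.

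We prove the bounds in the last column below. The lower bounds hold already for valid implications.
\begin{center}
\begin{tabular}{l|c|c}
logic & validity \cite{BG1,BG2} & interpolant existence\\\hline
$\KDe_{a,b}$, \ $\KDe_{a,b}+4(a)$ & PSPACE-complete & 2EXPTIME-complete\\
$\KDe_{a,b}+4(b)$, \ $\KDe_{a,b}+4(a)+4(b)$ & PSPACE-complete & EXPSPACE-complete
\end{tabular}
\end{center}
The reason is that an interpolant fails to exist exactly when the premise and the negated conclusion hold at bisimilar points. Each of several bisimilar points needs its own backward paths, and the others must imitate them. Thus windows branch, and an alternating computation can run on the resulting tree. With sliding windows, the computation has exponential space. When $R_b$ is transitive, it only has exponential time.

\paragraph{Borrowed ideas}
Refuting interpolation by bisimulations is classical \cite{MA}. Sets of types realized at bisimilar points, called mosaics, come from \cite{JW,AJMOW}, where alternating machines are also used for lower bounds. Building interpolants by refining one formula per type follows Jung, Ko{\l}odziejski and Wolter \cite{JKW1}. Our loop test is Ladner's \cite{Ladner}, as adapted to two modalities in \cite{BG2}. Counting changes of truth value along a chain, as in Lemma~\ref{reduction}, goes back to Markov \cite{Markov}.

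After the definitions, Sections~\ref{sec:win} and~\ref{sec:int} lift windows to mosaics and construct interpolants. Sections~\ref{sec:alg} and~\ref{sec:ana} give the decision procedure. Section~\ref{sec:branch} makes windows branch, and Sections~\ref{sec:non} and~\ref{sec:tra} derive the lower bounds. Section~\ref{sec:uni} treats unimodal density.

\section{$\KDe_{a,b}$ and its transitive extensions}

\paragraph{Syntax}
Formulas are built from atoms and $\bot$ with $\neg$, $\wedge$, $\Box_a$ and $\Box_b$, and the usual abbreviations apply. The letter $c$ ranges over $\{a,b\}$. We write $|\phi|$ for the length of $\phi$ and $d(\phi)$ for its modal degree. The degree of a finite set of formulas is the largest degree of a member. A \emph{$\sigma$-formula} is one whose atoms belong to the set $\sigma$.

\paragraph{Semantics}
A model $(W,R_a,R_b,V)$ is \emph{weakly dense} if, whenever $xR_ay$, some $u$ satisfies $xR_au$ and $uR_by$. We write $R_c(x)$ for the set of $c$-successors of $x$. A \emph{$\sigma$-bisimulation} is a relation that preserves the truth values of the atoms of $\sigma$ and satisfies the back and forth conditions for $R_a$ and $R_b$. Points related by one are \emph{$\sigma$-bisimilar}, and they satisfy the same $\sigma$-formulas.

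Replacing $R_a$ or $R_b$ by its transitive closure preserves bisimulations. It also preserves weak density: apply weak density to the last edge of an $a$-path.

\paragraph{Axiomatization}
$\KDe_{a,b}$ is the least normal bimodal logic containing $\Box_a\Box_bp\to\Box_ap$, and $4(c)$ is the transitivity axiom $\Box_cp\to\Box_c\Box_cp$. Throughout, $L$ is one of the four logics obtained by adding to $\KDe_{a,b}$ a subset of $\{4(a),4(b)\}$. An \emph{$L$-model} is a weakly dense model in which $R_c$ is transitive whenever $4(c)\in L$. By Sahlqvist's theorem \cite{BRV}, $L$ is the set of formulas true in all $L$-models. Validity and satisfiability refer to these models.

\paragraph{A decision problem}
An \emph{interpolant} of $\phi\to\psi$ is a formula $\iota$, all of whose atoms occur in both $\phi$ and $\psi$, such that $\phi\to\iota$ and $\iota\to\psi$ are in $L$. The problem $\IEP_L$ is:
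\begin{description}
\item[input:] formulas $\phi$ and $\psi$;
\item[output:] whether $\phi\to\psi$ has an interpolant.
\end{description}
For symmetry, we call an interpolant of $\phi_1\to\neg\phi_2$ a \emph{separator} of $(\phi_1,\phi_2)$.

\section{Basics}

Until the end of Section~\ref{sec:ana}, fix $\phi_1$ and $\phi_2$. Let $\sigma$ be the set of their common atoms, $\Phi$ the set of their subformulas, and $n=|\phi_1|+|\phi_2|$. A \emph{scope} is a subset $\Psi$ of $\Phi$ closed under subformulas. Put $\Psi^\pm=\Psi\cup\{\neg\psi:\psi\in\Psi\}$.

A \emph{type} is a set $t\subseteq\Phi^\pm$ that is classically saturated and consistent, as in \cite{BG2}:
\begin{itemize}
\item if $\psi\wedge\chi\in t$ then $\psi,\chi\in t$, and if $\neg(\psi\wedge\chi)\in t$ then $\neg\psi\in t$ or $\neg\chi\in t$;
\item if $\neg\neg\psi\in t$ then $\psi\in t$;
\item $\bot\notin t$, and if $\neg\psi\in t$ then $\psi\notin t$.
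\end{itemize}
Types need not be maximal. There are at most $4^n$ of them. For a point $x$ and a scope $\Psi$, the set $\tp_\Psi(x)$ of members of $\Psi^\pm$ true at $x$ is a type. We write $\tp(x)$ for $\tp_\Phi(x)$.

For $u\subseteq\Phi^\pm$, let
\[
\Box_c^-(u)=\begin{cases}\{\psi,\Box_c\psi:\Box_c\psi\in u\}&\text{if }4(c)\in L,\\ \{\psi:\Box_c\psi\in u\}&\text{otherwise.}\end{cases}
\]
Such sets are called \emph{$c$-contexts}. They are subsets of $\Phi$, so there are at most $2^n$ of them. In an $L$-model, $x\models u$ and $xR_cy$ imply $y\models\Box_c^-(u)$.

A \emph{mosaic} is a nonempty set $m$ of types such that no $p\in\sigma$ has both $p$ and $\neg p$ in $\bigcup m$. It is \emph{initial} if $\phi_1,\phi_2\in\bigcup m$. There are fewer than $H=2^{4^n}$ mosaics. A \emph{node} is a pair $(t,m)$ with $m$ a mosaic and $t\in m$. We write:
\begin{itemize}
\item $t\to_ct'$ if $\Box_c^-(t)\subseteq t'$;
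\item $m\to_cm'$ if for every $t\in m$ there is $t'\in m'$ with $t\to_ct'$;
\item $(t,m)\to_c(t',m')$ if $t\to_ct'$ and $m\to_cm'$.
\end{itemize}
Finally, let $\Out_c(m)=\{\Box_c^-(u):u\subseteq t\in m\}$, and let $\In_c(m)$ be the set of $c$-contexts included in some member of $m$.

\begin{proposition}[Properties of contexts]\label{ctx}
\begin{enumerate}
\item $m\to_cm'$ iff $\Out_c(m)\subseteq\In_c(m')$.
\item Suppose $4(c)\in L$. Then every $c$-context included in a type $t$ is included in $\Box_c^-(t)$, the relations $\to_c$ are transitive, and $\In_c(m)\subseteq\Out_c(m)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Item 1 holds because $\Box_c^-$ is monotone. For item 2, write a context $B\subseteq t$ as $\Box_c^-(u)$, where $u$ consists of $\Box_c$-formulas. Then $u\subseteq B\subseteq t$, and the three claims follow.\qed
\end{proof}

\section{Windows}\label{sec:win}

Let $t$ be a type and $S$ a set of mosaics. An \emph{$\infty$-window for $t$ over $S$} is a sequence of nodes $(t_i,m_i)_{i\ge0}$ such that, for all $i$,
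\[
m_i\in S,\qquad t\to_at_i,\qquad (t_{i+1},m_{i+1})\to_b(t_i,m_i).
\]
Let $K_a(t,S)$ be the set of first nodes of such windows. Let $K_b(t,S)$ be the set of nodes $(t',m')$ with $m'\in S$ and $t\to_bt'$. We say that $t$ \emph{$c$-covers} $S$ if:
\begin{description}
\item[(C1)] every member of $S$ is the mosaic of a node of $K_c(t,S)$;
\item[(C2)] for every $\neg\Box_c\psi\in t$, some $(t',m')\in K_c(t,S)$ has $\neg\psi\in t'$.
\end{description}
A set $\mathcal M$ of mosaics is \emph{good} if, for all $m\in\mathcal M$ and all $c$, some set $S_c(m)\subseteq\mathcal M$ is $c$-covered by every $t\in m$. The types of $m$ must agree on $S_a(m)$, but each may use its own windows.

\begin{lemma}[From windows to models]\label{model}
If a good set contains an initial mosaic, then $\phi_1$ and $\phi_2$ hold at two $\sigma$-bisimilar points of an $L$-model.
\end{lemma}
\begin{proof}
The points are the nodes whose mosaic is in the good set. Let $R_b$ be $\to_b$, and let the $a$-successors of $(t,m)$ be the members of $K_a(t,S_a(m))$. An atom $p\in\sigma$ is true at $(t,m)$ iff $p\in\bigcup m$. An atom $p\notin\sigma$ is true there iff $p\in t$.

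The model is weakly dense, because the tail of a window is a window. Having the same mosaic is a $\sigma$-bisimulation: for $R_b$ by the definition of $\to_b$ on mosaics, and for $R_a$ by (C1). If $4(a)\in L$, replace $R_a$ by its transitive closure. By Proposition~\ref{ctx}, we obtain an $L$-model in which $(t,m)R_c(t',m')$ implies $t\to_ct'$.

All members of $K_c(t,S_c(m))$ are $c$-successors of $(t,m)$. For $c=b$, this uses (C1) for all the types of $m$. An induction on $\psi\in\Phi$, using (C2) for negated boxes, now shows that $\psi$ is true at $(t,m)$ if $\psi\in t$ and false there if $\neg\psi\in t$. The initial mosaic provides the two points.\qed
\end{proof}

\section{Interpolants}\label{sec:int}

A family $(\eta_t)$ of $\sigma$-formulas, indexed by the types, is \emph{sound} if each $\bigwedge t\to\eta_t$ is valid. We want families that follow a window over its whole length. For this they must be closed under $b$-steps.

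\begin{lemma}[Closure]\label{closure}
From a sound family $(\eta_t)$ one can build, with $2^{O(n)}$ new subformulas, a sound family $(\theta_t)$ such that for every $t$ the following are valid:
\[
\theta_t\to\eta_t,\qquad\qquad \theta_t\to\Box_b\bigvee\{\theta_{t'}:t\to_bt'\}.
\]
\end{lemma}
\begin{proof}
We define a formula $\lambda_B$ for each $b$-context $B$ and put $\theta_t=\eta_t\wedge\lambda_{\Box_b^-(t)}$. Soundness will follow from this property:
\begin{center}
$(*)$\quad if $B$ holds at every $b$-successor of $x$, then $x\models\lambda_B$.
\end{center}

\emph{Case $4(b)\notin L$.} Let $\lambda_\emptyset=\top$ and, for $B\ne\emptyset$,
\[
\lambda_B=\Box_b\bigvee\{\theta_{t'}:B\subseteq t',\ d(t')\le d(B)\}.
\]
This is a recursion on $d(B)$, since $\Box_b^-(t')$ is empty or has smaller degree than $B$. Property $(*)$ follows by the same induction: for a successor $y$, take $t'=\tp_\Psi(y)$ with $\Psi=\{\psi\in\Phi:d(\psi)\le d(B)\}$. The second implication of the lemma holds by definition if $\Box_b^-(t)\neq\emptyset$. Otherwise it holds because every point $y$ satisfies $\theta_{\tp(y)}$.

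\emph{Case $4(b)\in L$.} Here $B\subseteq t'$ implies $B\subseteq\Box_b^-(t')$. By downward recursion on inclusion, let
\[
\lambda_B=\Box_b\Big(\bigvee_{B\subseteq t',\ \Box_b^-(t')=B}\eta_{t'}\ \ \vee\bigvee_{B\subseteq t',\ \Box_b^-(t')\supsetneq B}\theta_{t'}\Big).
\]
Property $(*)$ follows by the same induction, with $t'=\tp(y)$. By transitivity, a $b$-successor of a point satisfying $\lambda_B$ satisfies $\lambda_B$. So if it satisfies a disjunct $\eta_{t'}$ of the first kind, it satisfies $\theta_{t'}$. This gives the second implication.\qed
\end{proof}

We now define sound families $(\eta^k_t)$, and let $(\theta^k_t)$ be their closures. The formula $\eta_t^0$ is the conjunction of the $\sigma$-literals in $t$, and every $\theta^k_t$ will imply it. Given $(\theta^k_t)$, put, for a point $x$ of an $L$-model,
\[
\mu^k(x)=\{t:x\models\theta^k_t\},\qquad S^k_c(x)=\{\mu^k(y):xR_cy\}.
\]
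Then $\mu^k(x)$ is a mosaic containing $\tp(x)$. By Lemma~\ref{closure},
\begin{equation}\label{step}
xR_by\quad\text{implies}\quad(\tp(x),\mu^k(x))\to_b(\tp(y),\mu^k(y)).
\end{equation}
A mosaic $m$ belongs to $S^k_c(x)$ iff $x$ satisfies
\begin{equation}\label{input}
\Diamond_c\Big(\bigwedge_{t\in m}\theta_t^k\wedge\bigwedge_{t\notin m}\neg\theta^k_t\Big).
\end{equation}
Whether $t$ $c$-covers $S$ is decidable in time $H^{O(1)}$. Indeed, to compute $K_a(t,S)$, start from the nodes $(t',m')$ with $m'\in S$ and $t\to_at'$, and repeatedly delete those with no remaining $\to_b$-predecessor. Hence we can build in time $H^{O(1)}$ a Boolean circuit that decides this property from the characteristic vector of $S$. Substituting the formulas (\ref{input}) for its inputs yields a $\sigma$-formula $\mathit{cov}^k_{t,c}$ that is true at $x$ iff $t$ $c$-covers $S^k_c(x)$. Let
\[
\eta^{k+1}_t=\theta^k_t\wedge\mathit{cov}^k_{t,a}\wedge\mathit{cov}^k_{t,b}.
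\]

This family is sound. Suppose $x\models t$ and $xR_cy$. Then $(\tp(y),\mu^k(y))$ belongs to $K_c(t,S_c^k(x))$. For $c=b$ this is immediate. For $c=a$, weak density gives points $y=y_0,y_1,\dots$ of $R_a(x)$ with $y_{i+1}R_by_i$, and (\ref{step}) turns them into a window. Conditions (C1) and (C2) follow.

Our candidate separator is
\[
\iota^*=\bigvee\{\theta^H_t:\phi_1\in t\}.
\]

\begin{theorem}\label{char}
The following are equivalent:
\begin{enumerate}
\item $(\phi_1,\phi_2)$ has no separator;
\item $\iota^*$ is not a separator of $(\phi_1,\phi_2)$;
\item some good set contains an initial mosaic;
\item $\phi_1$ and $\phi_2$ hold at two $\sigma$-bisimilar points of an $L$-model.
\end{enumerate}
Moreover, $\iota^*$ can be computed, with shared subformulas, in time $2^{2^{O(n)}}$.
\end{theorem}
\begin{proof}
The implications $4\Rightarrow1\Rightarrow2$ are clear, and $3\Rightarrow4$ is Lemma~\ref{model}.

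Assume 2. Let $\mathcal M_k$ be the set of mosaics $m$ such that $\bigwedge_{t\in m}\theta^k_t$ is satisfiable. These sets decrease, so $\mathcal M_k=\mathcal M_{k+1}$ for some $k<H$. This set is good. Indeed, for $m\in\mathcal M_{k+1}$ take a point $x$ satisfying $\bigwedge_{t\in m}\theta^{k+1}_t$. Then $S_c^k(x)\subseteq\mathcal M_k$, and every $t\in m$ $c$-covers $S_c^k(x)$.

By soundness, $\phi_1\to\iota^*$ is valid. Hence $\iota^*\wedge\phi_2$ holds at some point $x$. Then $\mu^H(x)$ is initial and belongs to $\mathcal M_H\subseteq\mathcal M_k$. This proves 3.

Finally, the construction has $H$ rounds, each taking time $H^{O(1)}$.\qed
\end{proof}

\section{Algorithm}\label{sec:alg}

The sets $S_a(m)$ may be doubly exponential, so the algorithm will produce their members one at a time. A \emph{request} is a tuple of one of two forms:
\begin{itemize}
\item a \emph{$c$-request} $(c,\Psi,\mathcal B,B,\psi)$, where $\mathcal B$ is a set of $c$-contexts and $\psi\in\Phi$;
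\item a \emph{window request} $(\at{win},\Psi,\mathcal B,B,t,\Gamma)$, where $\mathcal B$ is a set of $a$-contexts, $t$ is a type and $\Gamma$ is a set of $b$-contexts.
\end{itemize}
In both, $\Psi$ is a scope and $B\in\mathcal B$. Think of $\mathcal B$ as the contexts of several bisimilar points. The point with context $B$ asks for a successor, either to refute $\psi$ or to continue a window, and the others must follow.

An \emph{answer} to a request is a pair $(m,f)$ such that:
\begin{itemize}
\item $m$ is a mosaic whose types are included in $\Psi^\pm$;
\item $f:\mathcal B\to m$ satisfies $B'\subseteq f(B')$ for all $B'\in\mathcal B$;
\item for a $c$-request, $\neg\psi\in f(B)$;
\item for a window request, $f(B)\to_bt$ and $\Out_b(m)\subseteq\Gamma$.
\end{itemize}
Let $\Psi^c\subseteq\Psi$ be the set of subformulas of members of $\Box_c^-(\Psi)$, and let
\[
\Req(\Psi,m)=\{(c,\Psi^c,\Out_c(m),\Box_c^-(s),\psi):c\in\{a,b\},\ \neg\Box_c\psi\in s\in m\}.
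\]
The \emph{sequels} of the answer $(m,f)$ are the members of $\Req(\Psi,m)$ and, unless the request was a $b$-request, the window requests
\[
(\at{win},\Psi,\mathcal B,B',f(B'),\In_b(m))\qquad(B'\in\mathcal B).
\]
Let $\mathcal V$ be the largest set of requests each of which has an answer with all its sequels in $\mathcal V$. We call these requests and answers \emph{viable}.

The algorithm declares that there is no separator iff $\Req(\Phi,m)\subseteq\mathcal V$ for some initial mosaic $m$. It has two ways of testing viability.

If $4(b)\notin L$, it computes $\mathcal V$ by rounds. Each round deletes the requests all of whose answers have a sequel deleted earlier.

If $4(b)\in L$, it tests a request $q$ by calling $\Test(\emptyset,q)$, where $\Sigma$ is a stack of requests:
\begin{quote}
\textbf{function} $\Test(\Sigma,q)$:\\
\hspace*{1em}\textbf{if} $q\in\Sigma$ \textbf{then return} true\\
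\hspace*{1em}\textbf{for each} answer $(m,f)$ to $q$:\\
\hspace*{2em}\textbf{if} $\Test(\Sigma.q,q')$ for all sequels $q'$ of $(m,f)$ \textbf{then return} true\\
\hspace*{1em}\textbf{return} false
\end{quote}

\section{Analysis}\label{sec:ana}

\begin{lemma}[Soundness]\label{sound}
If $\phi_1$ and $\phi_2$ hold at $\sigma$-bisimilar points of an $L$-model, then $\Req(\Phi,m)\subseteq\mathcal V$ for some initial mosaic $m$.
\end{lemma}
\begin{proof}
Write $\sim$ for $\sigma$-bisimilarity in the model, and let $m_\Psi(y)$ be the mosaic $\{\tp_\Psi(y'):y'\sim y\}$. Take $c=a$ for window requests. Call a request \emph{realized} if there are pairwise bisimilar points $x_{B'}$, for $B'\in\mathcal B$, and a point $y\in R_c(x_B)$ such that:
\begin{itemize}
\item each $B'\in\mathcal B$ is included in $\Psi$ and true throughout $R_c(x_{B'})$;
\item for a $c$-request, $\neg\psi\in\tp_\Psi(y)$;
\item for a window request, $\tp_\Psi(y)\to_bt$ and $\Out_b(m_\Psi(y))\subseteq\Gamma$.
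\end{itemize}

First, every member of a set $\Req(\Psi,m_\Psi(z))$ is realized. Suppose it comes from $\neg\Box_c\psi\in s$. For each $B'\in\Out_c(m_\Psi(z))$, choose $x_{B'}\sim z$ with $B'\subseteq\Box_c^-(\tp_\Psi(x_{B'}))$. For $B=\Box_c^-(s)$, choose $x_B$ with $\tp_\Psi(x_B)=s$. All the $B'$ are included in $\Psi^c$, which also contains $\psi$, and $x_B$ has a $c$-successor refuting $\psi$.

Now consider any realized request. Choose $y_{B'}\in R_c(x_{B'})$ bisimilar to $y$, with $y_B=y$. Then $m=m_\Psi(y)$ and $f(B')=\tp_\Psi(y_{B'})$ form an answer. Its sequels in $\Req(\Psi,m)$ are realized, as just shown. For the window sequel attached to $B'$, weak density gives $u\in R_a(x_{B'})$ with $uR_by_{B'}$. Then $\tp_\Psi(u)\to_bf(B')$, and $m_\Psi(u)\to_bm$ by bisimilarity. By Proposition~\ref{ctx}, the same bisimilar points, together with $u$, realize this sequel.

So realized requests are viable. Take $m=m_\Phi(z)$, with $z$ one of the two given points.\qed
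\end{proof}

\begin{lemma}[Completeness]\label{complete}
If $\Req(\Phi,m_0)\subseteq\mathcal V$, then $m_0$ belongs to a good set.
\end{lemma}
\begin{proof}
Let $\mathcal M$ be the set of mosaics $m$ with $\Req(\Psi,m)\subseteq\mathcal V$ for some scope $\Psi$. It contains $m_0$ and the mosaics of all viable answers. Fix $m\in\mathcal M$ and $c$. Consider the viable answers to the $c$-requests with $\mathcal B=\Out_c(m)$ and, if $c=a$, to the window requests with this $\mathcal B$. Let $S_c(m)$ be the set of their mosaics.

Let $t\in m$ and $B=\Box_c^-(t)$. We claim that $(f(B),m')\in K_c(t,S_c(m))$ for each of these answers $(m',f)$. We have $t\to_cf(B)$, which settles the case $c=b$. If $c=a$, the window sequel attached to $B$ has a viable answer $(m'',f')$, and
\[
(f'(B),m'')\to_b(f(B),m')
\]
by Proposition~\ref{ctx}. Iterating gives an $\infty$-window for $t$ over $S_a(m)$.

The claim gives (C1). It also gives (C2), since the request attached to each $\neg\Box_c\psi\in t$ has a viable answer.\qed
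\end{proof}

\begin{lemma}[Loop test]\label{loop}
$\Test(\emptyset,q)$ returns true iff $q$ is viable.
\end{lemma}
\begin{proof}
If $q$ is viable, then $\Test(\Sigma,q)$ returns true for every $\Sigma$, by induction on the number of requests outside $\Sigma$. If $q$ is not viable, call the round in which it is deleted its rank. Every answer to $q$ has a sequel of smaller rank. By induction on the rank, $\Test(\Sigma,q)$ returns false whenever all members of $\Sigma$ have greater rank than $q$.\qed
\end{proof}

\begin{lemma}[Recursion depth]\label{depth}
Suppose $4(b)\in L$. A sequence of distinct requests, each a sequel of an answer to the previous one, has length $2^{O(n)}$.
\end{lemma}
\begin{proof}
Consecutive window requests share $\Psi$ and $\mathcal B$. Their components $\Gamma$ decrease, because $\In_b(m)\subseteq\Out_b(m)\subseteq\Gamma$ for each answer $(m,f)$. So at most $(2^n+1)\cdot2^n\cdot4^n$ window requests occur in a row.

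It remains to count the $a$- and $b$-requests. Scopes decrease along the sequence, so at most $n+1$ scopes occur. Fix one, $\Psi$, and let $q_0,\dots,q_k$ be the $a$- and $b$-requests with scope $\Psi$, in order.

If $j\ge1$ and $q_j$ is a $c$-request, then $\Psi^c=\Psi\ne\emptyset$. Fix a longest formula in $\Psi$. It can belong to $\Psi^c$ only if it begins with $\Box_c$ and $4(c)\in L$. Hence $q_1,\dots,q_k$ all have the same letter $c$, and $4(c)\in L$.

Let $\mathcal B_j$ be the set of contexts of $q_j$. For $1\le j<k$, the request $q_{j+1}$ is a sequel of an answer $(m,f)$ either to $q_j$ or, if $c=a$, to a window request with the same set $\mathcal B_j$. Therefore
\[
\mathcal B_j\subseteq\In_c(m)\subseteq\Out_c(m)=\mathcal B_{j+1}.
\]
It follows that $k\le(2^n+1)\cdot2^n\cdot n$.\qed
\end{proof}

\begin{theorem}\label{upper}
$\IEP_L$ is in 2EXPTIME. If $4(b)\in L$, it is in EXPSPACE.
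\end{theorem}
\begin{proof}
The algorithm is correct by Theorem~\ref{char} and Lemmas~\ref{sound}--\ref{loop}. Mosaics, requests and answers have size $2^{O(n)}$. So there are doubly exponentially many of them, and $\mathcal V$ is computed in doubly exponential time. If $4(b)\in L$, each call to $\Test$ stores one request, one answer and one sequel, and the recursion has depth $2^{O(n)}$ by Lemma~\ref{depth}.\qed
\end{proof}

\section{Branching windows}\label{sec:branch}

For the lower bounds, we first obtain three bisimilar points from two. We then let the three points take turns in continuing a window.

\paragraph{Three points}
Let $\alpha_0,\alpha_1,\alpha_2$ be formulas, any two of which have the same set $\tau$ of common atoms. With fresh atoms $\at s,\at e,\at r,\at q$, let
\begin{align*}
\phi_1&=\Diamond_a(\at s\wedge\at r\wedge\alpha_0)\wedge\Box_a(\Diamond_b\at r\to\at e),\\
\phi_2&=\Box_a(\at s\to\at q\wedge\alpha_1)\wedge\Box_a\big(\at e\to\Box_b(\at s\to\neg\at q\wedge\alpha_2)\big).
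\end{align*}
Their set of common atoms is $\sigma=\tau\cup\{\at s,\at e\}$. A \emph{marked model} $(M,y)$ is an $L$-model in which the point $y$ has no incoming edge, $\at s$ holds exactly at $y$, and $\at e$ holds nowhere.

\begin{lemma}[Three points]\label{three}
\begin{enumerate}
\item $\phi_1\to\neg\phi_2$ belongs to $L$.
\item If $(\phi_1,\phi_2)$ has no separator, then $\alpha_0,\alpha_1,\alpha_2$ hold at three $\tau$-bisimilar points of an $L$-model.
\item Let $(M_i,y_i)$, for $i=0,1,2$, be marked models with $y_i\models\alpha_i$. If the $y_i$ agree on all subformulas of a $\sigma$-formula $\iota$, then $\iota$ is not a separator.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose $x_1\models\phi_1$. Some $y_0\in R_a(x_1)$ satisfies $\at s\wedge\at r\wedge\alpha_0$. By weak density, $uR_by_0$ for some $u\in R_a(x_1)$, and $u\models\at e$. If $x_1$ also satisfied $\phi_2$, then $y_0$ would satisfy both $\at q$ and $\neg\at q$. This proves 1.

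For 2, Theorem~\ref{char} gives such an $x_1$ that is $\sigma$-bisimilar to a point $x_2\models\phi_2$. Choose $y_1,u'\in R_a(x_2)$ bisimilar to $y_0$ and $u$ respectively. Then choose $y_2\in R_b(u')$ bisimilar to $y_0$. We have $y_i\models\alpha_i$ for each $i$.

For 3, let $(M_3,y_3)$ be a copy of $(M_0,y_0)$. Add to the disjoint union of the four models new points $x_1,x_2,u_0,\dots,u_3$, whose only outgoing edges are given by
\[
R_a(x_1)=\{y_0,u_0,u_3\},\quad R_a(x_2)=\{y_1,u_1,u_2\},\quad R_b(u_i)=\{u_i,y_i\}.
\]
Make $\at e$ true exactly at $u_0$ and $u_2$, $\at r$ exactly at $y_0$, and $\at q$ exactly at $y_1$. No other atom holds at the new points. This model is weakly dense. Take the transitive closures that $L$ requires. The $M_i$ remain generated submodels, up to the values of $\at r$ and $\at q$.

The only $b$-predecessor of $y_0$ is $u_0$, so $x_1\models\phi_1$. In $R_a(x_2)$, only $y_1$ satisfies $\at s$ and only $u_2$ satisfies $\at e$. In $R_b(u_2)$, only $y_2$ satisfies $\at s$. So $x_2\models\phi_2$.

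Now $u_i\models\Box_b\psi$ iff $\psi$ holds at $u_i$ and $y_i$ and, in case $4(b)\in L$, $\Box_b\psi$ holds at $y_i$. Likewise, $x_1\models\Box_a\psi$ iff $\psi$ holds at $y_0,u_0,u_3$ and, in case $4(a)\in L$, $\Box_a\psi$ holds at $y_0$. The same goes for $x_2$ with $y_1,u_2,u_1$. By induction, each of the pairs $(u_0,u_2)$, $(u_3,u_1)$ and $(x_1,x_2)$ agrees on all subformulas of $\iota$. So $\iota$ is not a separator.\qed
\end{proof}

Taking $\alpha_i=\top$ and one-point models shows in passing that $L$ lacks the Craig interpolation property.

\paragraph{Specifications}
From now on, tuples of atoms are read as binary numbers. Equations between such numbers abbreviate Boolean formulas of polynomial size. A \emph{specification} consists of:
\begin{itemize}
\item atoms $\at{start}$ and $\at{bit}$, and a tuple of atoms $\at{cnt}$;
\item a function $g$ on the values of $\at{cnt}$, whose graph is given by a Boolean formula;
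\item a formula $\gamma$ without $\Box_a$, and a tuple $Z$ of further atoms, its \emph{parameters}.
\end{itemize}
Let $\gamma^\exists$ be the disjunction of all formulas obtained from $\gamma$ by substituting $\top$ or $\bot$ for each parameter.

Let $T\subseteq\{0,1\}^*$ be a \emph{tree}, that is, a nonempty set of words closed under prefixes. A \emph{realization} of $T$ is an $L$-model $G$ with $R_a=\emptyset$, together with a map $h$ from $T$ to its points, such that:
\begin{itemize}
\item $h(\varepsilon)\models\at{start}$;
\item $h(w)\models\gamma^\exists\wedge\at{cnt}=g^{|w|}(0)$ for all $w\in T$;
\item $h(w\beta)\models\at{bit}=\beta$ and $h(w\beta)\,R_b\,h(w)$ for all $w\beta\in T$ with $\beta\in\{0,1\}$.
\end{itemize}
Note that edges lead from child to parent. The realization is \emph{proper} if $h$ is injective and every $h(w)$ is $b$-reflexive.

Colour the words modulo $3$ by $\kappa(\varepsilon)=0$ and $\kappa(w\beta)=\kappa(w)+1+\beta$. The two children of a word thus have the two other colours. The formula $\alpha_i$ will create the words of colour $i$.

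Take a fresh pair of atoms $\at{col}$, fresh atoms $\at r_0,\at r_1$, and a fresh tuple $Y$ as long as $\at{cnt}$. With $d=\max(1,d(\gamma))$, let
\[
\mathit{const}=\bigwedge_{z\in Y\cup Z}\Big(\bigwedge_{k=0}^d\Box_b^kz\vee\bigwedge_{k=0}^d\Box_b^k\neg z\Big).
\]
For $i=0,1,2$, let $\alpha_i$ be the conjunction of the following formulas, for $\beta=0,1$:
\begin{align}
&\Diamond_a(\at{start}\wedge\at{cnt}=0\wedge\at{col}=0),\label{a1}\\
&\Box_a(\at{col}=i\to\gamma\wedge\mathit{const}\wedge Y=\at{cnt}),\label{a2}\\
&\Box_a\big(\at{col}=(i-1-\beta)\bmod3\to\at r_\beta\big),\label{a3}\\
&\Box_a\big(\Diamond_b\at r_\beta\to\at{col}=i\wedge\at{bit}=\beta\wedge\Box_b(\at r_\beta\to Y=g(\at{cnt}))\big).\label{a4}
\end{align}
Each $\alpha_i$ is written with its own copy of $\at r_0,\at r_1,Y,Z$. The remaining atoms form $\tau$. The resulting pair $(\phi_1,\phi_2)$ is called the \emph{pair of the specification}. It is computable in polynomial time.

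\begin{lemma}[Reduction]\label{reduction}
\begin{enumerate}
\item If the pair of a specification has no separator, then $\{0,1\}^*$ has a realization.
\item If $\{0,1\}^{\le2D}$ has a proper realization, then every separator of the pair has at least $D$ distinct subformulas of the form $\Box_a\psi$. In particular, if this holds for all $D$, there is no separator.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Item 1.} By Lemma~\ref{three}, there are $\tau$-bisimilar points $y_i\models\alpha_i$. We choose points $v_w\in R_a(y_{\kappa(w)})$ satisfying $\at{col}=\kappa(w)$ and $\at{cnt}=g^{|w|}(0)$. Formula (\ref{a1}) gives $v_\varepsilon$.

Given $v_w$ and $\beta$, let $i=\kappa(w\beta)$, and choose $v'\in R_a(y_i)$ bisimilar to $v_w$. By (\ref{a3}), $v'\models\at r_\beta$. Weak density gives $v_{w\beta}\in R_a(y_i)$ with $v_{w\beta}R_bv'$. By (\ref{a4}), this point has colour $i$ and bit $\beta$. By (\ref{a2}) and (\ref{a4}), its counter is the image under $g$ of the counter of $v'$.

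Every $v_w$ satisfies $\gamma\wedge\mathit{const}$, and hence $\gamma^\exists$. Let $G$ be the quotient of the model by $\tau$-bisimilarity, with the $a$-edges erased, and let $h(w)$ be the class of $v_w$. Passing to $G$ preserves transitivity of $R_b$ and the truth of $\tau$-formulas without $\Box_a$. So $(G,h)$ is a realization.

\emph{Item 2.} Let $(G,h)$ be a proper realization. As $h$ is injective, we may set $\at{col}=\kappa(w)$ at each $h(w)$. Make $\at s$ and $\at e$ false in $G$. For a tree $U\subseteq\{0,1\}^{\le2D}$, add to $G$ a point $z_U$ at which only $\at s$ holds, with $R_a(z_U)=h(U)$ and no other edge. Call $U$ \emph{$i$-closed} if it contains all children of colour $i$ of its members.

\smallskip\noindent\emph{Fact.} If $U$ is $i$-closed, there is a marked model $(M,y)$ such that $y\models\alpha_i$ and $y$ is $\sigma$-bisimilar to $z_U$.

\smallskip
To prove this, take for each $w\in U$ of colour $i$ a separate copy $G_w$ of $G$. In $G_w$, make $\at r_0$ and $\at r_1$ false, give $Y$ the constant value $g^{|w|}(0)$, and give $Z$ a constant value that makes $\gamma$ true at $h(w)$. A \emph{duplicate} of a point of $G_w$ is a new point with the same atoms and the same successors. Add a duplicate $\hat w$ of $h(w)$, and give it a $b$-loop. If $w=v\beta$, add also a duplicate $\check w$ of $h(v)$, add a $b$-edge from $\hat w$ to $\check w$, and make $\at r_\beta$ true at $\check w$. Finally, add a point $y$ at which only $\at s$ holds, whose $a$-successors are all these duplicates.

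The point $\hat w$ witnesses weak density for both $\hat w$ and $\check w$. The relation $R_a$ is trivially transitive. If $R_b$ is transitive in $G$, it remains so, because then $R_b(h(v))\subseteq R_b(h(w))$. Thus we have a marked model.

Since $h(w)$ sees itself and $h(v)$, each duplicate is bisimilar to its original for all atoms except $\at r_0,\at r_1$. Since $U$ is an $i$-closed tree, the originals are copies of exactly the points of $h(U)$. So $y$ is $\sigma$-bisimilar to $z_U$, and (\ref{a1}) holds. The $a$-successors of $y$ of colour $i$ are the points $\hat w$, which gives (\ref{a2}). The others are the points $\check w$, which gives (\ref{a3}). The only $b$-predecessor of $\check w$ is $\hat w$, which gives (\ref{a4}). The Fact is proved.

Let $U_0=\{\varepsilon\}$. For $1\le k\le2D$, obtain $U_k$ from $U_{k-1}$ by adding the children of colour $k\bmod3$ of its members. Then $U_k\subseteq\{0,1\}^{\le k}$. Each $U_k$ is $(k\bmod3)$-closed, since no child has the colour of its parent.

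Let $\iota$ be a $\sigma$-formula with fewer than $D$ subformulas of the form $\Box_a\psi$. The set of those that are true at $z_{U_k}$ decreases with $k$. So it is constant on $\{2j,2j+1,2j+2\}$ for some $j<D$. The three corresponding points have the same atoms and no $b$-successor, so they agree on all subformulas of $\iota$. Their indices cover the three colours. By the Fact and Lemma~\ref{three}, $\iota$ is not a separator.\qed
\end{proof}

\paragraph{Machines}
We use alternating Turing machines in the following form. Fix a finite alphabet $\Delta$, some of whose symbols are \emph{rejecting}, and maps $F_{\beta\zeta}:\Delta^3\to\Delta$ for $\beta,\zeta\in\{0,1\}$. From now on $n\ge1$ is a number given in unary, and $N=2^n$. A configuration is a map $C:\mathbb Z/N\mathbb Z\to\Delta$. The initial configuration $C_0$ is an input word followed by blanks. In round $l\geq1$, player $\forall$ chooses a bit $\beta$, player $\exists$ replies with a bit $\zeta$, and
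\[
C_l(j)=F_{\beta\zeta}\big(C_{l-1}(j-1),C_{l-1}(j),C_{l-1}(j+1)\big).
\]
Player $\exists$ \emph{survives $k$ rounds} if she has a strategy that keeps rejecting symbols out of $C_0,\dots,C_k$.

A halting alternating machine with binary choices takes this form. Its state is written in the scanned cell, $\beta$ selects the transition in universal states, $\zeta$ selects it in existential states, and halting configurations repeat. Alternating exponential space is 2EXPTIME, and alternating exponential time is EXPSPACE \cite{CKS}. Hence, for suitable fixed machines, it is 2EXPTIME-hard to decide whether $\exists$ survives forever, and EXPSPACE-hard to decide whether she survives $N-1$ rounds.

Below, a tuple $\at{sym}$ codes a symbol and an atom $\at{ans}$ codes a reply of $\exists$. The letter $\bar\delta$ ranges over triples $(\delta_{-1},\delta_0,\delta_1)\in\Delta^3$. Cell numbers are taken modulo $N$.

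\section{The case $4(b)\notin L$}\label{sec:non}

Every $(n+1)$-th word along a branch will carry a whole configuration, stored in its $b$-successors. The next $n$ letters spell the number of a cell, which is then checked. As the tree contains all spellings, all cells are checked.

Let $g(k)=k+1$ for $k<n$, and $g(k)=0$ otherwise. Take an atom $\at{leaf}$, an $n$-tuple $\at{pos}$, and parameters $J=(J_1,\dots,J_n)$. Put
\begin{align*}
\mathit{cell}(J,\delta)&=\Diamond_b(\at{leaf}\wedge\at{pos}=J)\wedge\Box_b(\at{leaf}\wedge\at{pos}=J\to\at{sym}=\delta),\\
[k]\psi&=\Box_b(\neg\at{leaf}\wedge\at{cnt}=k\to\psi),\\
A_k\psi&=[n-1][n-2]\cdots[k]\psi\qquad(\text{so }A_n\psi=\psi).
\end{align*}
At a given point and for a given cell $j$, the formula $\mathit{cell}(j,\delta)$ holds for at most one $\delta$. Let $\mathit{ok}$ be the conjunction of
\begin{gather*}
\bigwedge_{\delta\text{ rejecting}}\neg\mathit{cell}(J,\delta),\qquad\quad
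\bigwedge_{\delta}\big(\at{start}\wedge C_0(J)=\delta\to\mathit{cell}(J,\delta)\big),\\
[n]\bot\vee\bigvee_{\beta,\zeta,\bar\delta}\Big(\at{bit}=\beta\wedge\at{ans}=\zeta\wedge\mathit{cell}(J,F_{\beta\zeta}(\bar\delta))\wedge[n]A_0\bigwedge_{i=-1}^1\mathit{cell}(J+i,\delta_i)\Big).
\end{gather*}
The specification, which has polynomial size, is completed by
\[
\gamma=\neg\at{leaf}\wedge\Big(\at{cnt}=n\to\bigwedge_{k=1}^nA_k(\at{bit}=J_k)\wedge A_0\,\mathit{ok}\Big).
\]

\begin{lemma}\label{space}
Suppose $4(b)\notin L$. If $\{0,1\}^*$ has a realization, then $\exists$ survives forever. If $\exists$ survives $k$ rounds, then $\{0,1\}^{\le k}$ has a proper realization.
\end{lemma}
\begin{proof}
Let $(G,h)$ realize $\{0,1\}^*$. Let $|w|$ be a multiple of $n+1$, and let $j=j_1\cdots j_n$. The points $h(wj_1\cdots j_k)$, for $1\le k\le n$, have counter $k$ and bit $j_k$, and they form a $b$-path from $h(wj)$ down to $h(w)$. Hence $j$ is the only value of $J$ that can make $\gamma$ true at $h(wj)$. So $h(w)$ satisfies $\mathit{ok}$ for \emph{every} value of $J$.

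Let $w_0=\varepsilon$. When $\forall$ plays $\beta$ in round $l$, player $\exists$ sets $w_l=w_{l-1}0^n\beta$ and replies with the value of $\at{ans}$ at $h(w_l)$. The formula $[n]\bot$ is false at $h(w_l)$, and the boxes $[n]A_0$ reach $h(w_{l-1})$. By induction on $l$, we get $h(w_l)\models\mathit{cell}(j,C_l(j))$ for all $j$. So no $C_l$ contains a rejecting symbol.

Conversely, fix a strategy surviving $k$ rounds. The points of $G$ are the words of length at most $k$ and the pairs $(j,\delta)$. A pair $(j,\delta)$ satisfies $\at{leaf}$, $\at{pos}=j$ and $\at{sym}=\delta$. Each word satisfies $\neg\at{leaf}$, carries the required counter and bit, and sees itself and its parent. Only $\varepsilon$ satisfies $\at{start}$.

A word of length $l(n+1)$ determines a play of $l$ rounds, in which the moves of $\forall$ are its letters at positions $n+1,\dots,l(n+1)$. This word carries in $\at{ans}$ the last reply of $\exists$, if any, and it also sees all the pairs $(j,C_l(j))$. Each box $[i]$ in $\gamma$ is evaluated at a word whose counter is $i+1$ modulo $n+1$. So it ignores the loop and refers only to the parent, if there is one. Thus $\gamma$ holds at a word with counter $n$ when $J$ is given by its last $n$ letters, and it holds trivially at the other words.\qed
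\end{proof}

\begin{theorem}\label{twoexp}
Let $L$ be $\KDe_{a,b}$ or $\KDe_{a,b}+4(a)$.
\begin{enumerate}
\item $\IEP_L$ is 2EXPTIME-complete, even for valid implications.
\item There are implications of length polynomial in $n$ that have interpolants, each of which has at least $2^{2^n-2}$ distinct subformulas.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemmas~\ref{reduction} and~\ref{space}, the pair of the specification has no separator iff $\exists$ survives forever. The implication $\phi_1\to\neg\phi_2$ is valid by Lemma~\ref{three}. Since 2EXPTIME is closed under complement, item 1 follows with Theorem~\ref{upper}.

For item 2, take a deterministic machine that keeps a marker in cell $0$, counts in binary on the other $N-1$ cells, and rejects on overflow. Player $\exists$ does not survive forever, so a separator exists. She survives $2^{N-1}$ rounds, so Lemma~\ref{reduction} applies with $D=2^{N-2}$.\qed
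\end{proof}

\section{The case $4(b)\in L$}\label{sec:tra}

Now each point of a realization sees its whole branch. The word of length $lN+j$ will carry the single symbol $C_l(j)$, and the word of length $lN-1$ will also carry the two moves of round $l$.

Let $g(k)=\min(k+1,N^2)$. The parameters are two $n$-tuples $I$ and $J$. Write $[l,j]\psi$ for $\Box_b(\at{cnt}=lN+(j\bmod N)\to\psi)$. Let $\gamma$ be $\at{cnt}=N^2\vee\gamma'$, where $\gamma'$ is the conjunction of
\begin{gather*}
\at{cnt}=IN+J,\qquad\bigwedge_{\delta\text{ rejecting}}\at{sym}\ne\delta,\qquad I=0\to\at{sym}=C_0(J),\\
\begin{aligned}
I>0\to\bigvee_{\beta,\zeta,\bar\delta}\Big(&\at{sym}=F_{\beta\zeta}(\bar\delta)\wedge[I-1,N-1](\at{bit}=\beta\wedge\at{ans}=\zeta)\\
&\wedge\bigwedge_{i=-1}^1[I-1,J+i](\at{sym}=\delta_i)\Big).
\end{aligned}
\end{gather*}
This specification also has polynomial size.

\begin{lemma}\label{time}
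Suppose $4(b)\in L$. If $\{0,1\}^*$ has a realization, then $\exists$ survives $N-1$ rounds. If she survives $N-1$ rounds, then $\{0,1\}^*$ has a proper realization.
\end{lemma}
\begin{proof}
Given a realization $(G,h)$, player $\exists$ builds a branch. Its letter at position $lN-1$ is the $l$-th move of $\forall$, for $1\le l<N$, and its other letters are $0$. Write $w_k$ for the prefix of length $k$. In round $l$, she replies with the value of $\at{ans}$ at $h(w_{lN-1})$, which depends only on the moves made so far.

For $l,j<N$, the only parameters that can make $\gamma$ true at $h(w_{lN+j})$ are $I=l$ and $J=j$. By transitivity, this point sees $h(w_k)$ for all $k<lN+j$. By induction on $l$, it satisfies $\at{sym}=C_l(j)$. Hence $C_l(j)$ is not rejecting.

Conversely, fix a strategy of $\exists$. The points of $G$ are all words, and $wR_bv$ iff $v$ is a prefix of $w$. This relation is reflexive and transitive. Give $\at{start}$, $\at{cnt}$ and $\at{bit}$ their required values, and read the letters at positions $N-1,2N-1,\dots$ as moves of $\forall$. A word of length $lN+j<N^2$ contains the first $l$ moves, and we give it the symbol $C_l(j)$ of the resulting play. For $1\le l<N$, a word of length $lN-1$ carries the $l$-th reply in $\at{ans}$. Then $\gamma^\exists$ holds everywhere.\qed
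\end{proof}

\begin{theorem}
Let $L$ be $\KDe_{a,b}+4(b)$ or $\KDe_{a,b}+4(a)+4(b)$. Then $\IEP_L$ is EXPSPACE-complete, even for valid implications.
\end{theorem}
\begin{proof}
By Lemmas~\ref{reduction} and~\ref{time}, the pair of the specification has no separator iff $\exists$ survives $N-1$ rounds. Conclude with Lemma~\ref{three}, Theorem~\ref{upper} and the closure of EXPSPACE under complement.\qed
\end{proof}

\section{$\KDe$}\label{sec:uni}

The unimodal logic $\KDe=\mathbf K+\Box\Box p\to\Box p$ is determined by the \emph{dense} models, those with $R\subseteq R\circ R$. Its canonical model is dense.

\begin{theorem}
Interpolant existence in $\KDe$ is 2EXPTIME-complete.
\end{theorem}
\begin{proof}
\emph{Lower bound.} Take a fresh atom $\at{old}$. Define a translation that fixes atoms, commutes with the Boolean connectives, and satisfies
\[
(\Box_b\psi)^\circ=\Box(\at{old}\to\psi^\circ),\qquad(\Box_a\psi)^\circ=\Box(\neg\at{old}\wedge\Box\at{old}\to\Box\psi^\circ).
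\]
Let $(\phi_1,\phi_2)$ be a pair from Theorem~\ref{twoexp}. The common atoms of $\phi_1^\circ$ and $\phi_2^\circ$ form $\sigma\cup\{\at{old}\}$. We show that $(\phi_1,\phi_2)$ has a separator in $\KDe_{a,b}$ iff $(\phi_1^\circ,\phi_2^\circ)$ has one in $\KDe$.

Given a dense model, put $xR_by$ iff $xRy$ and $y\models\at{old}$. Put $xR_ay$ iff $xRzRy$ for some $z\models\neg\at{old}\wedge\Box\at{old}$. Density of the edge $zRy$ shows that the resulting bimodal model is weakly dense. It satisfies $\psi$ exactly where the original satisfies $\psi^\circ$. So the translation preserves validity, and maps separators to separators.

If there is no separator in $\KDe_{a,b}$, take a model $(W,R_a,R_b,V)$ as in Theorem~\ref{char}, item 4. Make $\at{old}$ true on $W$. Add a point $\infty$ and a point $\hat x$ for each $x\in W$, with all atoms false at the new points. Let
\[
R(x)=R_b(x)\cup\{\hat x,\infty\},\qquad R(\hat x)=R_a(x),
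\]
and let $\infty$ see every point. An edge leaving $x$ or $\infty$ factors through $\infty$, and an edge leaving $\hat x$ factors by weak density. So the model is dense. The formula $\neg\at{old}\wedge\Box\at{old}$ holds exactly at the points $\hat x$. Hence $\psi^\circ$ holds at $x\in W$ iff $\psi$ did. Extend $\sigma$-bisimilarity $\sim$ on $W$ by $(\infty,\infty)$ and by the pairs $(\hat x,\hat y)$ with $x\sim y$. This is a $(\sigma\cup\{\at{old}\})$-bisimulation. So there is no separator in $\KDe$.

\emph{Upper bound.} In any normal unimodal logic, $(\phi_1,\phi_2)$ has no separator iff $\phi_1$ and $\phi_2$ hold at $\sigma$-bisimilar points of the canonical model \cite[Theorem 4]{KWZ}. So it suffices to decide whether they hold at $\sigma$-bisimilar points of a dense model.

Define types, mosaics and nodes as before, for one non-transitive modality. A \emph{support} is a set $X$ of nodes with a dense relation $E\subseteq X\times X$ such that:
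\begin{itemize}
\item if $(t,m)E(t',m')$, then $t\to t'$, and every $s\in m$ has some $s'\in m'$ with $(s,m)E(s',m')$;
\item if $(t,m)\in X$ and $\neg\Box\psi\in t$, then $(t,m)E(t',m')$ for some node with $\neg\psi\in t'$.
\end{itemize}
With the valuation of Lemma~\ref{model}, a support is a dense model in which each $(t,m)$ satisfies $t$, and nodes with the same mosaic are $\sigma$-bisimilar. Conversely, the image of the points and edges of a dense model under $x\mapsto(\tp(x),m_\Phi(x))$ is a support, where $m_\Phi$ is as in Lemma~\ref{sound}.

Unions of supports are supports. So we must test whether the largest one contains nodes $(t_1,m)$ and $(t_2,m)$ with $\phi_i\in t_i$. It is found by starting from all nodes and edges, and deleting those that violate a condition. This takes time $H^{O(1)}$.\qed
\end{proof}

\section*{Conclusion}

For satisfiability, a window follows a single path, and transitivity does not change the complexity. For interpolant existence, the windows of bisimilar points form a tree. The two kinds of windows of \cite{BG2} then correspond to alternating exponential space and alternating exponential time. In all four bimodal logics, interpolant existence is EXPSPACE-hard, and so strictly harder than validity.

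Our doubly exponential lower bound on the size of interpolants requires $4(b)\notin L$. We leave open whether the construction of Section~\ref{sec:int} is optimal when $4(b)\in L$.

\end{document}
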